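# The Information Content Heuristic on Random Networks with Community Structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Information Content Heuristic (ICH) builds a resolving set of a graph by greedily maximizing Shannon entropy. Its worst-case guarantee is essentially the best possible, and in simulations of the Stochastic Block Model (SBM) it finds much smaller sets than the MINE algorithm of Tillquist and Lladser, which never inspects the edges. We show that this ranking is reversed on large networks. MINE is asymptotically optimal, whereas the worst asymptotic ratio of the ICH algorithm over block models with $c\ge2$ communities is $c/2+O(\ln c)$. For any prescribed community proportions $\pi_1\le\cdots\le\pi_c$, the worst ratio is within absolute constant factors of $\sum_i\pi_i/(\pi_1+\cdots+\pi_i)$. In contrast, greedily maximizing collision entropy loses a factor of at most $2\ln2$ for any number of communities, and this constant is sharp.

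**Key words.** greedy algorithm, metric dimension, Rényi entropy, resolving set, stochastic block model

**AMS subject classifications.** 05C12, 05C80, 68W25, 68W40

## 1. Introduction

A point in space can be located from its distances to a few well-placed beacons, and so can a node in a network. The difficulty is deciding where the beacons should go.

Let $G=(V,E)$ have $n$ nodes and adjacency matrix $\mathbf A$. A set $R\subseteq V$ partitions $V$ into *cells*, two nodes sharing a cell when they are at the same distance from each node of $R$. The set is *resolving* if all cells are singletons. The least size of a resolving set is the *metric dimension* $\beta(G)$; see [13] for a survey.

Given a function $\varphi$, define the *potential*
$$\Phi(R):=\sum_{\text{cells }X}\varphi(|X|).$$
The associated greedy algorithm starts from $R=\emptyset$ and repeatedly adds a node that lowers $\Phi$ the most, until $R$ is resolving. The ICH algorithm uses $\varphi(m)=\ln m!$ [2, 6] or $\varphi(m)=m\ln m$ [13]. Our results hold for both versions and any tie-breaking rule, and $\mathrm{ICH}(G)$ denotes the size of the output. The choice $\varphi(m)=\binom m2$ gives the *set cover greedy* algorithm.

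The ICH algorithm has approximation ratio $(1+o(1))\ln n$, which is optimal under standard complexity assumptions [2, 6]. For general test sets, Cui [4] proved that set cover greedy is strictly inferior in the worst case, and notes that the two perform alike in practice. Less is known about random inputs. The metric dimension of $G_{n,p}$ and its sequential analogue are studied in [3, 5, 11], and greedy covering of homogeneous random set systems in [1]. We know of no analysis of the ICH algorithm on a random graph ensemble.

We write $G\sim SBM(n;\pi,P)$ when $V$ is divided into communities $V_1,\dots,V_c$ of sizes $n_i=(\pi_i+o(1))n$, and nodes of $V_i$ and $V_j$ are joined independently with probability $P_{ij}$. Throughout, the number $c$, the proportions $0<\pi_1\le\dots\le\pi_c$, and the symmetric matrix $P\in(0,1)^{c\times c}$ are fixed as $n\to\infty$. For this ensemble, Tillquist and Lladser [14] proposed MINE, which uses only the parameters to decide how many random nodes to take from each community. On their five test ensembles with $n\approx10^4$, the ICH algorithm was far slower than MINE but returned sets of roughly half the size.

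In this manuscript we ask whether that advantage persists as networks grow. It does not: MINE is asymptotically optimal, while the ICH algorithm can lose a factor governed by
$$\Lambda(\pi):=\sum_{i=1}^c\frac{\pi_i}{\sigma_i},\qquad \sigma_i:=\pi_1+\dots+\pi_i .$$
Note that $\ln(c+1)\le\Lambda(\pi)\le c$. For $c\ge2$ and every $P$, we prove that $\mathrm{ICH}(G)/\beta(G)\le\Lambda(\pi)/2+C\ln c$ with high probability, where $C$ is an absolute constant (Theorem 5.3). For every $\pi$ some $P$ forces a ratio of at least $\Lambda(\pi)/14$, and suitable $\pi$ and $P$ force a ratio of at least $c/2-\delta$, for any $\delta>0$ (Theorem 6.2). The sharp bound for set cover greedy is $2\ln2\approx1.39$ (Theorem 7.1).

The reason is that Shannon entropy determines when *most* nodes of a community become identifiable, whereas collision entropy determines when *all* of them do. This distinction is familiar from random tries [12]. The ICH algorithm pursues the first goal, and in doing so it solves a weighted covering problem on the communities greedily. We treat that problem with the classical ideas of Johnson [7] and Lovász [9]. Most of the work lies in bounding the rest of the run uniformly in $P$.

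## 2. Stochastic Block Model Estimates

Let $H(p):=-p\ln p-(1-p)\ln(1-p)$ and $a(p):=-\ln(p^2+(1-p)^2)$. Then $a\le H\le\ln2$, and $a(p)\le4\ln 2\cdot p(1-p)$ by convexity of $-\ln(1-z)$ on $[0,1/2]$. Define
$$B:=\min\Big\{\sum_\ell x_\ell:\ x\ge0,\ \sum_\ell x_\ell\,a(P_{i\ell})\ge2\text{ for all }i\Big\},$$
and let $x^*$ be a minimizer. Then $B\ge2/\ln2$, and
$$\sum_\ell x^*_\ell P_{i\ell}(1-P_{i\ell})\ge\frac1{2\ln2}\quad\text{for all }i.\tag{2.1}$$

With high probability $G$ has diameter at most 2 [14]. We therefore work with the following description of the cells: each node of $R$ is a singleton, and the other nodes are grouped by their *pattern* of adjacencies to $R$. For fixed $R$, these patterns are independent.

The *type* of $R$ is the vector $k$ with $k_\ell=|R\cap V_\ell|$. Fix a constant $\kappa\ge B$, and call $R$ *short* if $|R|\le\kappa\ln n$. Constants in asymptotic notation may depend on $\pi$, $P$, and $\kappa$, but not on $R$.

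Our first lemma shows that choosing nodes adaptively has almost no effect beyond choosing their type.

**Lemma 2.1.** *Let $\varphi(m)$ be $m\ln m$, $\ln m!$, or $\binom m2$. With high probability, for all $R$ with $|R|\le\kappa\ln n+1$ and all $V'\in\{V,V_1,\dots,V_c\}$, the sum $F:=\sum_X\varphi(|X\cap V'|)$ satisfies*
$$|F-\mathbb EF|=O\big(\mathbb EF/\ln^3n+\ln^{15}n\big).$$

*Proof.* We use the following case of an inequality of McDiarmid and Reed [10]. Let $Z\ge0$ be a function of independent variables, with mean $\mu$, and let $Z_v$ be a function of all but the $v$th variable. If $0\le Z-Z_v\le1$ and $\sum_v(Z-Z_v)\le2Z$, then
$$\mathbb P(|Z-\mu|\ge t)\le2\exp\big(-t^2/(4\mu+4t)\big).$$

Fix $R$, take $Z=\sqrt{F/2}$, and obtain $Z_v$ by deleting $v$ from its cell. For each of the three functions, $d_m:=\varphi(m)-\varphi(m-1)$ satisfies $0\le d_m\le m$ and $md_m\le2\varphi(m)$. If $Z>0$ and $v\in X\cap V'$ with $|X\cap V'|=m$, then $d_m^2\le2\varphi(m)\le4Z^2$. Hence
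$$0\le Z-Z_v\le d_m/(2Z)\le1,\qquad \sum_v(Z-Z_v)\le2F/(2Z)=2Z,$$
and the inequality applies. Integrating it gives $\operatorname{Var}Z=O(\mu+1)$.

For $t=\mu/\ln^3n+\ln^6n$, the probability above is at most $2\exp(-\ln^3n/8)$, which permits a union bound over the $\exp(O(\ln^2n))$ sets $R$. When $|Z-\mu|<t$,
$$|Z^2-\mathbb EZ^2|\le t(2\mu+t)+O(\mu+1)=O(\mu^2/\ln^3n+\ln^{15}n).\qquad\square$$

Let $\nu$ be the probability distribution giving mass $x^*_\ell/(Bn_\ell)$ to each node of $V_\ell$. As in [14], put $r(i,j,\ell):=P_{i\ell}P_{j\ell}+(1-P_{i\ell})(1-P_{j\ell})$.

**Lemma 2.2.** *With high probability, for all $u\ne u'$,*
$$\nu\{v:\mathbf A(u,v)\ne\mathbf A(u',v)\}\ge\frac{1-o(1)}{B\ln2}.$$

*Proof.* By Hoeffding's inequality and a union bound, any two nodes $u\in V_i$ and $u'\in V_j$ disagree on a fraction $1-r(i,j,\ell)+o(1)$ of $V_\ell$. Moreover,
$$1-r(i,j,\ell)=P_{i\ell}(1-P_{i\ell})+P_{j\ell}(1-P_{j\ell})+(P_{i\ell}-P_{j\ell})^2 .$$
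Now apply (2.1). $\square$

Given a fixed tolerance $\alpha\in(0,1)$, MINE minimizes $\sum_\ell k_\ell$ subject to
$$f(k):=\sum_{i\le j}w_{ij}\le\alpha,\qquad w_{ij}:=n_{ij}\prod_\ell r(i,j,\ell)^{k_\ell},$$
where $n_{ii}=\binom{n_i}2$ and $n_{ij}=n_in_j$ for $i\neq j$. A fixed set of type $k$ fails to resolve $G$ with probability at most $f(k)$. The next statement, a routine extension of the case $c=1$ in [3], is our benchmark.

**Corollary 2.3.** *MINE selects $B\ln n+O(1)$ nodes. With high probability $\beta(G)=(B+o(1))\ln n$, and the type of every short resolving set satisfies*
$$\sum_\ell k_\ell\,a(P_{i\ell})\ge(2-o(1))\ln n\quad\text{for all }i.\tag{2.2}$$

*Proof.* By Cauchy–Schwarz, $r(i,j,\ell)^2\le r(i,i,\ell)\,r(j,j,\ell)$. So $k_\ell=\lceil x^*_\ell(\ln n+z)\rceil$ gives $f(k)\le e^{-2z}$. Taking $z$ constant or $z=\ln\ln n$ proves the two upper bounds. Conversely, $w_{ii}\le1$ forces $\sum_\ell k_\ell a(P_{i\ell})\ge2\ln n-O(1)$, which gives the lower bound for MINE. If a short set is resolving, Lemma 2.1 with $\varphi(m)=\binom m2$ and $V'=V_i$ gives $w_{ii}=O(\ln^{15}n)$. This implies (2.2), and hence the lower bound on $\beta(G)$. $\square$

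From now on we argue deterministically about an arbitrary sequence of graphs of diameter at most 2 that satisfy these three conclusions, with $n$ large. Probabilities and expectations refer to a fresh sample of the graph with $R$ held fixed.

## 3. Information Gain

In Sections 3–6, $\varphi(m)$ is $m\ln m$ or $\ln m!$, and $\kappa:=C_0cB$ for an absolute constant $C_0\ge1$ chosen in Theorem 5.3. Let $\Gamma=\Gamma(R)$ be the largest decrease of $\Phi$ obtainable by adding one node, and $U=U(R)$ the number of nodes in non-singleton cells.

Splitting a cell of size $m$ into parts of sizes $j$ and $m-j$ lowers $\Phi$ by $\Delta(j,m-j)$, which equals $mH(j/m)$ or $\ln\binom mj$. In both cases $\Delta(j,m-j)\ge j\ln(m/j)$. Also, $\Delta$ is superadditive on $\mathbb N_0^2$, by concavity of $H$ or by Vandermonde's identity. Define
$$g(m,p):=\frac1m\,\mathbb E\,\Delta(J,m-J),\qquad J\sim\mathrm{Bin}(m,p).$$

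For $R$ of type $k$, let $N_i:=n_i-k_i$. Fix $u\in V_i\setminus R$ and let $M_i$ be the number of nodes of $V_i$ in its cell. If $u$ has pattern $w$, an event of probability $\mu_i(w)$, then $M_i-1$ is conditionally binomial with mean
$$\lambda_i:=(N_i-1)\mu_i(w).$$
We regard $\lambda_i$ as a random variable. Finally, let $\Phi^\circ:=\sum_i\sum_X|X\cap V_i|\ln|X\cap V_i|$. Since $\ln m!\ge\max\{\tfrac12m\ln m,\ m\ln m-m\}$, and the entropy of the community labels in a cell is at most $\ln c$,
$$\max\{\Phi^\circ/2,\ \Phi^\circ-n\}\le\Phi\le\Phi^\circ+U\ln c,\qquad \mathbb E\Phi^\circ=\sum_iN_i\,\mathbb E\ln M_i.\tag{3.1}$$

**Lemma 3.1.**

(a) *For every $R$, $\Gamma\ge U/(5B)$.*

(b) *For every short $R$ and every $\ell$,*
$$\Gamma\ge\sum_iN_i\,\mathbb E\,g(M_i,P_{i\ell})-O(\Phi/\ln^3n+\ln^{15}n).$$

(c) *As $m\to\infty$, $g(m,p)\to H(p)$. For $0<\theta\le1/4$,*
$$g(m,p)\ge\tfrac13\min\{p,1-p,\theta\}\cdot\min\{\ln m,\ln(1/\theta)\}.$$

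*Proof.* (a) The cells of $R\cup\{v\}$ refine the partition obtained by splitting each cell according to adjacency to $v$. By symmetry in $j$ and $m-j$, we have $\Delta(j,m-j)\ge\ln2\cdot j(m-j)/m$, and $j(m-j)$ counts the separated pairs. By Lemma 2.2, a cell of size $m\ge2$ therefore contributes at least $(1-o(1))(m-1)/(2B)\ge m/(5B)$ on average over $v\sim\nu$.

(b) Fix $v\in V_\ell\setminus R$. Give each node $u\notin R\cup\{v\}$ the bit $\mathbf A(u,v)$, and give $v$ an independent Bernoulli$(P_{\ell\ell})$ bit. These bits are independent of the patterns, and the new cells refine the split by bits. By superadditivity, $\mathbb E\Phi(R)-\mathbb E\Phi(R\cup\{v\})$ is at least the stated sum. Apply Lemma 2.1 to both sets.

(c) The limit follows from the law of large numbers and Stirling's formula. For the inequality, we may assume $p\le1/2$ and $m\ge2$. With $J'\sim\mathrm{Bin}(m-1,p)$, Jensen's inequality gives
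$$g(m,p)\ge\frac{\mathbb E[J\ln(m/J)]}m=p\,\mathbb E\ln\frac m{1+J'}\ge-p\ln\big(1-(1-p)(1-1/m)\big).$$
For $z=\max\{p,1/m\}\le1/2$, the argument of the last logarithm is at most $z(2-z)\le z^{1/3}$. Thus $g(m,p)\ge\frac13p\min\{\ln m,\ln(1/p)\}$. This proves the claim for $p\le\theta$. For $\theta<p\le1/2$, use also $p\ln(1/p)\ge\theta\ln(1/\theta)$. $\square$

**Corollary 3.2.** *Once $\Phi\le\ln^{17}n$, the ICH algorithm stops within $O((\ln\ln n)^2)$ steps. If $c=1$, then $\mathrm{ICH}(G)=(1+o(1))\beta(G)$ with high probability.*

*Proof.* While $\Phi>0$, we have $\ln 2\le\Phi\le U\ln U$ and $U\le3\Phi$. So $\Gamma\ge\Phi/(5B\ln(3\Phi))$, which proves the first claim. If $c=1$, a set of $\lfloor B\ln n\rfloor$ nodes leaves $O(1)$ unresolved pairs in expectation. By Lemma 2.1, every such set has $\Phi=O(\ln^{15}n)$. $\square$

## 4. The First Phase of the ICH Algorithm

For $x\in\mathbb R_+^c$, define
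$$y_i(x):=\sum_\ell x_\ell H(P_{i\ell}),\qquad\Psi(x):=\sum_i\pi_i\,(1-y_i(x))_+ .$$
Community $i$ is *saturated* when $y_i(x)\ge1$. For a set $I$ of communities, write $\pi(I):=\sum_{i\in I}\pi_i$, and call $s_\ell(I):=\sum_{i\in I}\pi_iH(P_{i\ell})$ the *score* of $\ell$.

**Lemma 4.1.** *Let $R$ be short, of type $x\ln n$. Then $\Phi=(\Psi(x)+o(1))\,n\ln n$. If $\delta>0$ is fixed and $y_i(x)\le1-\delta$ for all $i\in I$, then $\Gamma\ge(\max_\ell s_\ell(I)-o(1))\,n$.*

*Proof.* The variable $-\ln\mu_i(w)$ is a sum of $|R|$ independent bounded terms, with mean $y_i(x)\ln n$. So $\ln\lambda_i$ has mean $(1-y_i(x))\ln n+O(1)$ and variance $O(\ln n)$. Jensen's inequality and the binomial estimate $\mathbb E[1/M_i\mid w]\le1/\lambda_i$ give
$$(\ln\lambda_i)_+\le\mathbb E[\ln M_i\mid w]\le(\ln\lambda_i)_++\ln2 .$$
The first claim follows from (3.1) and Lemma 2.1. For $i\in I$, we have $M_i\to\infty$ in probability, uniformly in $R$. The second claim then follows from Lemma 3.1(b) and (c). $\square$

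Let $x^{(n)}(\tau)\ln n$ be the type after $\tau\ln n$ steps, interpolated linearly, for $0\le\tau\le\kappa$. If the algorithm stops earlier, extend the run arbitrarily. These functions are uniformly Lipschitz, so every subsequence has a uniformly convergent subsequence. We call any such limit $x(\tau)$ a *limit path*; it satisfies $\sum_\ell x_\ell(\tau)=\tau$. To prove an asymptotic bound on $\mathrm{ICH}(G)/\ln n$, it suffices to prove it along these subsequences.

**Lemma 4.2.** *Along a limit path, let $I(\tau)$ be the set of unsaturated communities. It first becomes empty at a time $T\le B\Lambda(\pi)/2$. On any interval where $I(\tau)$ equals a nonempty set $I$, only coordinates $x_\ell$ that maximize $s_\ell(I)$ increase.*

*Proof.* Suppose $I(\tau)=I\ne\emptyset$ on $[\tau_1,\tau_2]$. By Lemma 4.1, the algorithm is still running on this interval, and
$$\sum_\ell\big(x_\ell(\tau_2)-x_\ell(\tau_1)\big)s_\ell(I)=\Psi(x(\tau_1))-\Psi(x(\tau_2))\ge(\tau_2-\tau_1)\max_\ell s_\ell(I).$$
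The increments are nonnegative and sum to $\tau_2-\tau_1$, which proves the last claim.

Since $H\ge a$, averaging the scores with weights $x^*_\ell/B$ shows that $\Psi$ decreases at rate at least $2\pi(I)/B$. List the communities in reverse order of saturation, with any unsaturated at time $\kappa$ first. Let $\pi'_j$ be their proportions and $\sigma'_j$ the partial sums. Then $\pi(I(\tau))$ is one of these partial sums and is at least $\Psi$. So while $\sigma'_{j-1}<\Psi\le\sigma'_j$, the rate is at least $2\sigma'_j/B$. The total time with $\Psi>0$ is therefore at most $(B/2)\sum_j\pi'_j/\sigma'_j$.

This sum is largest when the proportions are in increasing order. Indeed, after a partial sum $\sigma$, placing $p$ immediately before $q$ rather than immediately after it changes the sum by
$$\frac{pq}{\sigma+p+q}\Big(\frac1{\sigma+p}-\frac1{\sigma+q}\Big),$$
which is nonnegative if $p\le q$. The total time is thus at most $B\Lambda(\pi)/2<\kappa$. $\square$

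## 5. The Second Phase of the ICH Algorithm

After time $T$ we have $\Phi=o(n\ln n)$. Lemma 3.1(a) is not enough to finish, because $\Phi/U$ could a priori be of order $\ln n$. We must show that very large cells do not carry most of the potential. The following lemma does this by exchanging pieces of two independent paths, a device going back to Karlin and McGregor [8].

**Lemma 5.1.** *Let $4\le D\le Y\le K$. Let $S=\sum_r\xi_r\ln\frac{1-p_r}{p_r}$ have at most $K$ terms, where the $\xi_r$ are independent Bernoulli$(p_r)$ variables with $0<p_r\le1/2$ and $\sum_rp_r\le Y$. Suppose that $\mathbb P(S\le s)\le e^{-D}$, and set $h:=18\ln(4K/D)\sqrt{Y/D}$. Then*
$$\mathbb P(S\le z-h)\le\tfrac12\,\mathbb P(S\le z)\quad\text{for all }z\le s.$$

*Proof.* Write $S=S_0+S_1$, where $S_1$ collects the terms with $p_r<D/(4K)$, and let $F$ be the distribution function of $S_0$. Since $1-p_r\ge e^{-2p_r}$, we have $\mathbb P(S_1=0)\ge e^{-D/2}$, and so $F(s)\le e^{-D/2}$. By conditioning on $S_1\ge0$, it suffices to prove the conclusion for $S_0$. The terms of $S_0$ lie in $[0,L]$, where $L:=\ln(4K/D)$, and their second moments sum to at most $\zeta^2$, where $\zeta:=L\sqrt Y$.

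We first find a point beyond $s$ at which $F$ grows quickly. Put $j:=\lfloor D/4\rfloor$, $\gamma:=3\zeta/\sqrt j$, and $b_i:=\mathbb ES_0+\zeta-i\gamma$. Cantelli's inequality gives $F(b_0)\ge1/2$. The standard lower tail bound for sums of independent nonnegative variables, $F(\mathbb ES_0-t)\le e^{-t^2/(2\zeta^2)}$, gives
$$F(b_j)\le e^{-2j}<3^{-j}/2.$$
Hence there is a least $i<j$ with $F(b_{i+1})\le F(b_i)/3$. For $b:=b_i$ we have $F(b)\ge3^{-i}/2>e^{-2j}\ge F(s)$. Thus
$$b>s,\qquad F(b)>0,\qquad F(b-\gamma)\le F(b)/3.\tag{5.1}$$

We now transfer this growth to the left. Let $S_0'$ be an independent copy of $S_0$, and let $t\le b-2\gamma$. On the event $\{S_0\le t,\ b-\gamma<S_0'\le b\}$, there is a first index at which the partial sum of $S'_0$ exceeds that of $S_0$ by at least $\gamma$. The excess there is at most $\gamma+L$. Exchange the terms of the two sums up to and including this index.

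The exchange preserves the probability of each outcome. It is injective, because afterwards this index is the first at which the difference is at most $-\gamma$. The new sums are at most $t+\gamma+L$ and $b-\gamma$, respectively. Therefore
$$F(t)\big(F(b)-F(b-\gamma)\big)\le F(t+\gamma+L)\,F(b-\gamma),$$
and (5.1) gives $2F(t)\le F(t+\gamma+L)$. Finally, $j\ge D/8$ implies $2\gamma+L\le h$, so we may take $t=z-h$. $\square$

For $0<t\le1$, define the decreasing function $\omega(t):=t^{-1/2}\ln(4C_0c^2/t)$.

**Lemma 5.2.** *Let $c\ge2$, and let $R$ be short with $\Phi\ge\ln^{17}n$.*

(a) *For all $i$, $\mathbb P(\lambda_i\ge1)=O(\Phi/n)$.*

(b) *If $\mathbb P(\lambda_i\ge1)>e^{-4}$ for some $i$, then $\Gamma=\Omega(n)$.*

(c) *If $4/\ln n\le t\le1$ and $\mathbb P(\lambda_i\ge1)\le n^{-t}$ for all $i$, then $\Gamma\ge\Phi/(C_1B\,\omega(t))$, where $C_1$ is an absolute constant not depending on $C_0$.*

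*Proof.* For $1\le h\le\infty$, let $\psi_i(h):=\mathbb E\min\{\ln(1+\lambda_i),h\}$. We claim that
$$\psi_i(h)/16\le\mathbb E\min\{\ln M_i,h\}\le\psi_i(h).\tag{5.2}$$
The upper bound is Jensen's inequality. For the lower bound, the Paley–Zygmund inequality shows that, given $w$, the event $M_i-1>\lambda_i/2$ has probability at least $\min\{1,\lambda_i\}/8$. On this event $M_i\ge\max\{2,\sqrt{1+\lambda_i}\}$. Considering $\lambda_i<1$ and $\lambda_i\ge1$ separately gives (5.2).

Part (a) follows, since $N_i\ln2\cdot\mathbb P(\lambda_i\ge1)\le N_i\psi_i(\infty)\le16\,\mathbb E\Phi^\circ=O(\Phi)$.

Next set $\theta:=\min\{1/4,c/B\}$, $L:=\ln(1/\theta)\ge1$, and $p_{i\ell}:=\min\{P_{i\ell},1-P_{i\ell}\}$. The weights $x'_\ell:=x^*_\ell+B/c$ sum to $2B$ and satisfy
$$\sum_\ell x'_\ell\min\{p_{i\ell},\theta\}\ge1/4\quad\text{for all }i.$$
This follows from (2.1) if $\theta=1/4$ or if $p_{i\ell}\le\theta$ for all $\ell$. Otherwise, a single term is at least $(B/c)\theta=1$. Averaging Lemma 3.1(b) with these weights, and using Lemma 3.1(c) and (5.2), we get
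$$\Gamma\ge\frac1{384B}\sum_iN_i\psi_i(L)-O(\Phi/\ln^2n).\tag{5.3}$$
As $\Phi\le n\ln n$, this proves (b).

We turn to (c). If $\Phi\le2U\ln c$, Lemma 3.1(a) suffices. Otherwise $\Phi\le2\Phi^\circ$ by (3.1), so Lemma 2.1 and (5.2) give
$$\Phi\le3\sum_iN_i\psi_i(\infty).\tag{5.4}$$
Communities with $\psi_i(\infty)<1/n$ contribute at most 3 to the right side. Consider any other community $i$, and put $p_r:=p_{i\ell}$ for $r\in R\cap V_\ell$. Then
$$1/n\le\psi_i(\infty)\le\mathbb E\lambda_i\le n\prod_r\big(1-2p_r(1-p_r)\big)\le ne^{-\sum_rp_r},$$
so $\sum_rp_r\le2\ln n$. Moreover, $\ln\lambda_i=s-S$ for a constant $s$, where $S$ is as in Lemma 5.1 and $\xi_r$ indicates that the $r$th bit of the pattern takes its less likely value.

Apply that lemma with $D=t\ln n$, $Y=2\ln n$, and $K=\kappa\ln n$. The tail $Q(z):=\mathbb P(\ln\lambda_i\ge z)$ satisfies $Q(z+h)\le Q(z)/2$ for $z\ge0$, where $h=18\ln(4\kappa/t)\sqrt{2/t}$. Consequently,
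$$\psi_i(\infty)\le\psi_i(h+1)+\int_h^\infty Q(z)\,dz\le2\psi_i(h)+2hQ(h)\le4\psi_i(h).$$
Both $h$ and $L$ depend on $B$, but their ratio is bounded independently of it. Indeed,
$$\ln(4\kappa/t)=\ln(B/c)+\ln(4C_0c^2/t)\le2L\ln(4C_0c^2/t),$$
so $h\le51\,\omega(t)L$ and $\psi_i(h)\le51\,\omega(t)\psi_i(L)$. Now (5.4) gives $\sum_iN_i\psi_i(L)\ge\Phi/(613\,\omega(t))$. Since $\omega(t)=o(\ln^{2/3}n)$, the error term in (5.3) is negligible, and (c) follows. $\square$

**Theorem 5.3.** *There is an absolute constant $C$ such that, for all $c\ge2$, $\pi$, and $P$, with high probability*
$$\mathrm{ICH}(G)\le\big(\tfrac12\Lambda(\pi)+C\ln c\big)\,\beta(G).$$

*Proof.* Pass to a limit path. By Lemmas 4.1 and 4.2, $\Phi=o(n\ln n)$ after $T\ln n$ steps, where $T\le B\Lambda(\pi)/2$. We count the later steps among the first $\kappa\ln n$, according to the value of $\Phi$.

Suppose $\Phi\ge n/\ln^2n$. By Lemma 5.2(b), or by (c) with $t=4/\ln n$, each step either lowers $\Phi$ by $\Omega(n)$ or multiplies it by $1-\Omega(\ln^{-2/3}n)$. There are $o(\ln n)$ steps of the first kind and $O(\ln^{2/3}n\cdot\ln\ln n)$ of the second.

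Suppose $\ln^{17}n\le\Phi<n/\ln^2n$, and write $\Phi=n^{1-2t}$, so that $\ln\ln n/\ln n<t<1/2$. By Lemma 5.2(a), the hypothesis of (c) holds. Each step therefore increases $2t\ln n$ by at least $1/(C_1B\omega(t))$. The number of steps with $2^{-j-1}\le t<2^{-j}$ is at most
$$1+C_1B\,\omega(2^{-j-1})\,2^{-j}\ln n.$$
Summing over the $O(\ln\ln n)$ relevant values of $j$ gives at most $C_2B\ln(2C_0c)\ln n$ steps, where $C_2$ is absolute and does not depend on $C_0$.

By Corollary 3.2, there are $o(\ln n)$ steps with $\Phi<\ln^{17}n$. In total we have counted at most
$$\big(\tfrac12\Lambda(\pi)+C_2\ln(2C_0c)+o(1)\big)B\ln n$$
steps. Choose $C_0$ so that $c/2+C_2\ln(2C_0c)<C_0c$ for all $c\ge2$. The count is then below $\kappa\ln n$, so it covers the whole run. Corollary 2.3 completes the proof. $\square$

## 6. Lower Bounds for Multiple Communities

Our main construction adapts the classical bad example for greedy covering [7]. Several dense groups are tied together by one small *hub* community. Hub nodes help to resolve every group at once, yet the ICH algorithm works through the groups one at a time.

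Fix $c\ge2$ and $\pi$. Set $b_1:=c$ and, while $b_t\ge2$, let $b_{t+1}$ be the largest index with $\sigma_{b_{t+1}}\le\sigma_{b_t}/2$. It exists because $\pi_1$ is the smallest proportion. The *blocks* $J_t:=\{b_{t+1}+1,\dots,b_t\}$, for $1\le t\le m$, partition $\{2,\dots,c\}$. Each $i\in J_t$ has $\sigma_i>\sigma_{b_t}/2$, so each block contributes at most 2 to $\Lambda(\pi)$. Thus
$$\Lambda(\pi)\le2m+1,\qquad \eta:=\min_t\pi(J_t)/\sigma_{b_t}\ge1/2.\tag{6.1}$$

**Lemma 6.1.** *Let $p\in(0,1)$ satisfy $H(p)<\eta\ln2$, and let $\delta>0$. There is a matrix $P$ such that, with high probability,*
$$\frac{\mathrm{ICH}(G)}{\beta(G)}\ge\frac{(m+1)\,a(p)}{2\ln2}-\delta .$$

*Proof.* Let $P_{1j}=P_{j1}=p$ for all $j$. For $i,j\ge2$, let $P_{ij}=1/2$ if $i$ and $j$ lie in the same block, and $P_{ij}=\varepsilon$ otherwise. Take $\varepsilon$ small enough that $H(\varepsilon)<\pi_1\ln2$, which also gives $mH(\varepsilon)<\ln2$. Using only community 1 shows that $B\le2/a(p)$.

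Consider a limit path at a time when $J_1,\dots,J_{t-1}$ are saturated and $J_t,\dots,J_m$ are not. Put $z:=\pi_1H(p)$ if community 1 is unsaturated, and $z:=0$ otherwise. The blocks after $J_t$ have total proportion at most $\pi(J_t)-\pi_1$. Hence the scores satisfy
$$\begin{aligned}
s_\ell&\ge\pi(J_t)\ln2+z&&\text{for }\ell\in J_t,\\
s_\ell&\le(\pi(J_t)-\pi_1)\ln2+H(\varepsilon)+z&&\text{for }\ell\text{ in another block},\\
s_1&\le\sigma_{b_t}H(p)<\pi(J_t)\ln2 .
\end{aligned}$$
By Lemma 4.2, the path draws only from $J_t$ until that block saturates, which takes time at most $1/\ln2$. Before its own turn, a block accumulates $y_i\le mH(\varepsilon)/\ln2<1$. By induction the blocks are treated in order, and each turn lasts at least $(1-mH(\varepsilon)/\ln2)/\ln2$.

When the last turn ends, each $i\in J_m$ has $\sum_\ell x_\ell a(P_{i\ell})\le y_i(x)=1$. If the output is short, then (2.2) and $a\le\ln2$ force at least $(1/\ln2-o(1))\ln n$ further steps. Therefore
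$$\mathrm{ICH}(G)\ge\Big(m+1-\frac{m^2H(\varepsilon)}{\ln2}-o(1)\Big)\frac{\ln n}{\ln2}.$$
This also holds if the output is not short, because $\kappa\ge2c/\ln2$. Take $\varepsilon$ small and apply Corollary 2.3. $\square$

**Theorem 6.2.** *Let $c\ge2$. Each inequality below holds with high probability, and also holds with the number of nodes selected by MINE in place of $\beta(G)$.*

(a) *For every $\pi$, there is a $P$ with $\mathrm{ICH}(G)\ge\frac1{14}\Lambda(\pi)\,\beta(G)$.*

(b) *For every $\delta>0$, there are $\pi$ and $P$ with $\mathrm{ICH}(G)\ge(c/2-\delta)\,\beta(G)$.*

(c) *For every $\pi$, there is a $P$ with $\mathrm{ICH}(G)\ge1.01\,\beta(G)$.*

*Proof.* (a) Take $p=1/10$. Then $H(p)<0.326<\frac12\ln2$ and $a(p)/(2\ln2)>1/7$. Apply Lemma 6.1 and (6.1).

(b) Take $\pi_i$ proportional to $M^i$, with $M\ge2$. All blocks are singletons, so $m=c-1$ and $\eta\ge1-1/M$. As $M\to\infty$ we may let $p\to1/2$, and then $a(p)\to\ln2$.

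(c) Let $P_{11}=1/4$, $P_{1j}=1/5$, and $P_{ij}=1/2$, for $i,j\ge2$. Let $x'$ denote $\sum_{\ell\ge2}x_\ell$. The point $(x_1,x')=(3.474,\,0.953)$ is feasible for the program defining $B$, so $B\le4.427$.

While no community is saturated, each $\ell\ge2$ outscores community 1 by
$$(1-\pi_1)\big(\ln2-H(\tfrac15)\big)-\pi_1\big(H(\tfrac14)-H(\tfrac15)\big)>0.19(1-\pi_1)-0.07\pi_1>0 .$$
No community saturates before time $1/\ln2$, so every limit path reaches $x'=1/\ln2$. If the output is short, then (2.2) for $i=1$ gives
$$\frac{\mathrm{ICH}(G)}{\ln n}\ge\frac2{a(1/4)}+\Big(1-\frac{a(1/5)}{a(1/4)}\Big)\frac1{\ln2}-o(1)>4.51>1.018\,B.$$
Otherwise $\mathrm{ICH}(G)/\ln n>\kappa>5$.

The statements about MINE follow in the same way from Corollary 2.3. $\square$

Together with Corollary 3.2, part (c) shows that the ICH algorithm is asymptotically optimal for all $P$ exactly when there is a single community.

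## 7. Greedy Algorithms Based on Rényi Entropy

For $1<q\le2$, let $\mathrm{Gr}_q(G)$ be the output size of the greedy algorithm with $\varphi(m)=m^q-m$. This algorithm maximizes the Rényi entropy of order $q$ of the partition into cells, and $q=2$ is set cover greedy. Its upper bound follows from Lovász's fractional covering argument [9].

**Theorem 7.1.** *For all $c$, $\pi$, and $P$, with high probability*
$$\mathrm{Gr}_q(G)\le\Big(\frac{q\ln2}{q-1}+o(1)\Big)\beta(G).$$
*For $q=2$, the constant $2\ln2$ cannot be replaced by a smaller one valid for all $c$, even when the proportions are equal.*

*Proof.* Bernoulli's inequality gives $z-z^q\ge(q-1)z(1-z)$ on $[0,1]$. So splitting a cell into parts of sizes $j$ and $m-j$ lowers $\Phi$ by at least $2(q-1)m^{q-2}j(m-j)$. By Lemma 2.2, the average of this over $v\sim\nu$ is at least
$$\frac{q-1-o(1)}{B\ln2}\,m^{q-1}(m-1)\ge\frac{q-1-o(1)}{B\ln2}\,\varphi(m).$$
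The potential starts below $n^q$ and is at least $2^q-2$ while positive. The upper bound now follows from Corollary 2.3.

For sharpness, fix $0<\delta<1$ and $m\ge2$, and take equal communities labeled $0,\dots,m$. Let $P_{ii}=1/2$ for all $i$. For $i\ge1$, let $P_{0i}=p<1/2$, where $2p(1-p)=d:=(1+\delta)/(2m)$. Set all other entries to $\varepsilon:=\delta/(16m)$. The diagonal alone gives $B\le2(m+1)/\ln2$. Take $\kappa>4m+B$.

By Lemma 2.1, while $R$ is short and $f(k)\ge\ln^{16}n$, there are unresolved pairs, and each node of $V_\ell\setminus R$ resolves
$$\sum_{i\le j}w_{ij}\big(1-r(i,j,\ell)\big)+o(f(k))$$
of them. Put $\rho:=\varepsilon^2+(1-\varepsilon)^2$ and $t_i:=(2\rho)^{-k_i}$. For distinct $i,j\ge1$,
$$w_{ii}\sim Qt_i,\qquad w_{ij}\sim2Qt_it_j,\qquad Q:=\frac{n^2(1-d)^{k_0}\rho^{k_1+\dots+k_m}}{2(m+1)^2}.$$
Let $W:=\sum_{1\le i\le j}w_{ij}$, and let $k^*$ be the least integer with $(2\rho)^{-k^*}\le\delta/(4m)$. We claim that $k_1,\dots,k_m$ stay at most $k^*$ during this part of the run.

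Suppose they are all at most $k^*$, and $k_i=k^*$. The terms of $W$ involving $i$ sum to
$$(1+o(1))\,Qt_i\Big(1+2\sum_{j\ge1,\,j\ne i}t_j\Big)\le\frac{1+\delta/2+o(1)}m\,W,$$
because $t_i$ is the smallest of the $t_j$ and $t_i\le\delta/(4m)$. A node of $V_i$ removes half of these terms and a fraction at most $2\varepsilon$ of the other terms of $W$. In total it removes at most $(1+3\delta/4+o(1))W/(2m)$. A node of $V_0$ removes $(1+\delta)W/(2m)$.

Of each remaining term $w_{0j}$, a node of $V_0$ removes exactly half. A node of $V_i$ removes at most half, since all entries of $P$ are at most $1/2$. Finally, $w_{0j}=O(n^22^{-k_0})$, so
$$f(k)=\Theta(W)=\Theta\big(n^2(1-d)^{k_0}\big).$$
The error $o(f(k))$ is therefore negligible and no node of $V_i$ is chosen, which proves the claim.

It follows that the run lasts at least $(2-o(1))\ln n/(-\ln(1-d))$ steps. Hence
$$\frac{\mathrm{Gr}_2(G)}{\beta(G)}\ge\frac{\ln2}{-(m+1)\ln(1-d)}-o(1).$$
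The first term tends to $2\ln2/(1+\delta)$ as $m\to\infty$, and $\delta$ is arbitrary. $\square$

## 8. Conclusion and Future Directions

On block models with fixed parameters, the advantage of the ICH algorithm observed in [14] is a finite-size effect. In the limit, it never beats MINE, and its worst ratio to the optimum is of order $\Lambda(\pi)$. This is of order $\ln c$ for equal communities, and is $c/2+O(\ln c)$ for the least favorable proportions. Set cover greedy, despite its weaker worst-case guarantee, stays within $2\ln2$ of the optimum without knowing the communities.

Our results are asymptotic and do not locate the network size at which the ranking changes. We also leave open the sharp coefficient of $\ln c$ for equal communities, and whether the error term in $c/2+O(\ln c)$ can be replaced by a constant. Finally, it would be interesting to let $c$ grow with $n$, and to decide whether the ICH algorithm can lose a factor of order $\ln n$ on a block model where set cover greedy loses only a constant.

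## References

[1] G. Arpino, D. Dmitriev, and N. Grometto, *Greedy heuristics and linear relaxations for the random hitting set problem*, arXiv:2305.05565.

[2] P. Berman, B. DasGupta, and M.-Y. Kao, *Tight approximability results for test set problems in bioinformatics*, J. Comput. System Sci., 71 (2005), pp. 145–162.

[3] B. Bollobás, D. Mitsche, and P. Prałat, *Metric dimension for random graphs*, arXiv:1208.3801.

[4] P. Cui, *A tighter analysis of setcover greedy algorithm for test set*, arXiv:0705.1750.

[5] J. Díaz, H. Hartle, and C. Moore, *The metric dimension of sparse random graphs*, arXiv:2504.21244.

[6] M. Hauptmann, R. Schmied, and C. Viehmann, *Approximation complexity of metric dimension problem*, J. Discrete Algorithms, 14 (2012), pp. 214–222.

[7] D. S. Johnson, *Approximation algorithms for combinatorial problems*, J. Comput. System Sci., 9 (1974), pp. 256–278.

[8] S. Karlin and J. McGregor, *Coincidence probabilities*, Pacific J. Math., 9 (1959), pp. 1141–1164.

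[9] L. Lovász, *On the ratio of optimal integral and fractional covers*, Discrete Math., 13 (1975), pp. 383–390.

[10] C. McDiarmid and B. Reed, *Concentration for self-bounding functions and an inequality of Talagrand*, Random Structures Algorithms, 29 (2006), pp. 549–557.

[11] G. Ódor and P. Thiran, *Sequential metric dimension for random graphs*, arXiv:1910.10116.

[12] B. Pittel, *Asymptotical growth of a class of random trees*, Ann. Probab., 13 (1985), pp. 414–427.

[13] R. C. Tillquist, R. M. Frongillo, and M. E. Lladser, *Getting the lay of the land in discrete space: A survey of metric dimension and its applications*, arXiv:2104.07201.

[14] R. C. Tillquist and M. E. Lladser, *Multilateration of random networks with community structure*, arXiv:1911.01521.
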